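# Root-n Inference in Ill-Posed Conditional Moment Models Under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conditional moment models, including nonparametric mean and quantile IV, in which the residual is bounded and the moment condition may fail by at most $b$ in root mean square. We construct a confidence set for the structural function that uses a one-sided normal critical value and is asymptotically valid uniformly over all distributions of the data. Suppose further that the residuals obey an entropy condition, the $d$ instruments have a density bounded above and below, and the conditional moments have more than $d/4$ derivatives. Then, for almost every $b$ compatible with the data, the sharp bounds on any continuous target are estimated at rate $\sqrt n$. This covers the value of the structural function at a point, and needs no identification, convexity or limit on ill-posedness. Unless extremal functions tie or the limit is degenerate, the projection of our set is asymptotically as tight as any valid interval built for that target alone. We also give bands for the envelopes of the identified set and show that $d/4$ cannot be lowered. Under a supremum-norm bound on the violation, we show that the slower rate of Deaner (2019) cannot be improved in general.

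## INTRODUCTION

In his textbook *Logic, Deductive and Inductive*, Carveth Read advised that "it is better to be vaguely right than exactly wrong". A researcher who claims only that her instruments are nearly valid follows this advice, and pays with an identified set in place of a point. We show that she gets something back. The vaguer claim leads to a much easier statistical problem.

With exactly valid instruments, nonparametric instrumental variables (NPIV) estimation is ill-posed (Newey & Powell (2003)), and the best rates can be logarithmic (Chen & Reiss (2011)). Deaner (2019) shows that ill-posedness also makes estimates very sensitive to small failures of validity. He proposes to bound the failure by $b$ and report the envelopes of the identified set. With a supremum-norm bound, he estimates them at the uniform rate of nonparametric regression. He leaves open the construction of simple uniform confidence bands, and the extension to other conditional moment models.

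We answer both questions for bounded residuals. Our main results use a mean-square bound, the norm of Deaner's Theorem 2.4.

1. **Validity.** One confidence set covers the structural function, uniformly over all distributions of the data and all $b\ge0$. It needs no assumption on the first stage, on smoothness or on the parameter space.

2. **Parametric rates.** Under entropy, density and smoothness conditions (Assumptions 1.1–1.3), the sharp bounds are estimated at rate $\sqrt n$ for almost every $b$ compatible with the data. The model may be nonlinear and unidentified. In NPIV with a convex parameter space, the rate holds uniformly along the envelopes at every $b$ above the smallest compatible value.

3. **Simultaneous inference at no first-order cost.** Under the same conditions, and barring ties and degenerate limits, each projection of the set attains the efficiency bound for that target. A 95% uniform band for the structural function is then asymptotically as tight at a point as the best 95% one-sided limit for that point.

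We also give a bootstrap band that covers the whole identified set, and show that the smoothness threshold cannot be lowered. For the supremum norm we give a band computed by linear programming in NPIV, and a lower bound that matches Deaner's rate.

The closest work treats different problems. The bands of Chen & Christensen (2018) and Chen *et al.* (2025) assume valid instruments, and their widths depend on the degree of ill-posedness. Chernozhukov *et al.* (2023) treat constrained models whose moment conditions hold exactly. Shen *et al.* (2026) study functionals of inverse problems that have no solution, rather than bounds on a structural function. Armstrong & Kolesár (2021) study local misspecification, and Christensen & Connault (2023) fixed neighborhoods, both with finitely many moments. Kaido & Santos (2014) obtain efficiency for finite-dimensional convex identified sets. Limit theory for bounds usually rests on constraint qualifications (Shapiro (1991), Kaido *et al.* (2022)), which Cho & Russell (2024) enforce in linear programs by random perturbation.

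We borrow several ideas. Sets defined by a criterion are standard (Chernozhukov *et al.* (2007)), and Chernozhukov *et al.* (2015) study sets cut out by one inequality. The one-sided critical value follows Imbens & Manski (2004). Leave-one-out criteria are familiar from specification testing (Zheng (1996)). Our diagonal correction goes back to Hartley *et al.* (1969); see also Cattaneo *et al.* (2018) and Chao *et al.* (2023). The threshold $d/4$ and the mixtures in our lower bounds come from the theory of quadratic functionals and testing (Bickel & Ritov (1988), Ingster & Suslina (2003)). Our replacement for a constraint qualification is in the spirit of the monotonicity trick of Struwe (1988).

Section 1 states the model. Section 2 constructs the confidence sets. Section 3 gives rates and efficiency. Section 4 treats the supremum norm. Proofs are in the Appendix.

## 1. CONDITIONAL MOMENT MODELS UNDER MISSPECIFICATION

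We observe $n$ independent draws of $W=(Y,X,Z)$ from a law $P$, with $Z\in[0,1]^d$. The structural function $h_0$ lies in a known set $\mathcal H$. The residual $\rho(W,h)$ is known and $|\rho|\le1$. Using a fixed regular conditional distribution, define

$$m_h(z)=E[\rho(W,h)\mid Z=z],\qquad Q(h)=E[m_h(Z)^2].$$

Instrumental validity means $Q(h_0)=0$. We assume only that $h_0$ lies in the identified set

$$\Theta_b=\{h\in\mathcal H:Q(h)\le b^2\}.$$

Let $b_*=\inf_{\mathcal H}\sqrt{Q}$. A *target* is a map $\ell:\mathcal H\to\mathbb R$, and its sharp upper bound is $\bar\theta(b)=\sup_{\Theta_b}\ell$. Lower bounds follow on replacing $\ell$ by $-\ell$. The targets $\ell(h)=h(x)$ give the envelopes $\underline\theta_b(x)$ and $\bar\theta_b(x)$.

By *the NPIV model* we mean $\rho=Y-h(X)$, with $Y$ and $h$ valued in $[0,1]$ and $\mathcal H$ convex. In quantile IV, $\rho=1\{Y\le h(X)\}-\tau$, and $\Theta_b$ need not be convex.

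We write

$$\psi_h(W)=2m_h(Z)\rho(W,h)-m_h(Z)^2,\qquad \sigma(h)^2=\operatorname{Var}\psi_h(W).$$

Then $E\psi_h=Q(h)$. Let $\mathbb P_n$ be the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Suprema are taken to be measurable.

### 1.1. *Regularity Conditions*

Let $\Delta_{h,\delta}(W)$ be the supremum of $|\rho(W,h')-\rho(W,h)|$ over $h'\in\mathcal H$ with $|h'-h|_\infty\le\delta$.

**Assumption 1.1.** $\mathcal H$ is compact in the supremum norm. There are $\gamma\in[1/2,1]$, $V<2\gamma$ and $C$ such that, for $\delta\in(0,1]$:

i. $\mathcal H$ has a $\delta$-net with log-cardinality at most $C\delta^{-V}$.

ii. For all $h$ and $z$, $\Delta_{h,\delta}\le C\delta^{2\gamma-1}$ and $E[\Delta_{h,\delta}\mid Z=z]\le C\delta$.

**Assumption 1.2.** $Z$ has a density bounded above and away from zero on $[0,1]^d$.

**Assumption 1.3.** The functions $m_h$ lie in a fixed Hölder ball of order $s>d/4$.

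In NPIV, Assumption 1.1.ii holds with $\gamma=1$. In quantile IV it holds with $\gamma=1/2$ if $Y$ has a bounded density given $(X,Z)$. Bounded functions on an interval with a bounded second derivative, as in Deaner's application, have $V=1/2$. None of the assumptions requires the instruments to be relevant.

## 2. THE CONFIDENCE SETS

### 2.1. *An Estimator of the Criterion*

We want an estimate of $Q$ whose bias is never positive, so that bias can only enlarge the set.

Split $[0,1]^d$ into $k=\lceil(n/\log^2n)^{1/d}\rceil^d$ equal cubes. Within a cube, let $\Pi$ be the hat matrix of a regression on the polynomials in $Z$ of degree at most $p=\lfloor d/4\rfloor$, and let $M=I-\Pi$. Call a nonempty cube *usable* if $\max_i\Pi_{ii}\le1/8$.

On a usable cube, solve $\sum_jM_{ij}^2\nu_j=1$ for all $i$, and form the block

$$I-M\operatorname{diag}(\nu)M.$$

On other cubes use a zero block. Let $G$ be the resulting block-diagonal $n\times n$ matrix. With $\rho_h$ the vector of residuals, define

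$$\hat Q(h)=\frac1n\rho_h'G\rho_h .$$

If $d\le3$, then on a usable cube $(G\rho_h)_i$ is simply the mean residual of the other observations in that cube.

Let $\hat m_{h,i}$ be $(G\rho_h)_i$ truncated to $[-1,1]$. Put $\hat\psi_{h,i}=2\hat m_{h,i}\rho_{h,i}-\hat m_{h,i}^2$, and let $\hat\sigma(h)$ be the sample standard deviation of these numbers, with divisor $n$.

Fix $\alpha\in(0,1/2)$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\eta_n=(\log n)^{-1/2}$. The set estimator and confidence set are

$$\hat\Theta_b=\{h:\hat Q(h)\le b^2\},\qquad 
\hat C_b=\Big\{h:\hat Q(h)\le b^2+\frac{z_\alpha\hat\sigma(h)+\eta_n}{\sqrt n}\Big\}.$$

### 2.2. *Coverage*

The first result uses none of Assumptions 1.1–1.3.

**Theorem 2.1.** *There is a constant $C$, depending only on $d$ and $\alpha$, such that for all $n\ge3$, all $P$, all $b\ge0$ and all $h_0\in\Theta_b$,*

$$P(h_0\in\hat C_b)\ge1-\alpha-C/\log n .$$

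The envelopes of $\hat C_b$ therefore form a uniform confidence band for $h_0$.

To cover the whole identified set we need a larger critical value. Fix $\bar b\ge b_*$, draw independent random signs $\xi_i$, and put

$$\mathbb G^*(h)=n^{-1/2}\sum_i\xi_i\big(\hat\psi_{h,i}-\hat Q(h)\big).$$

Let $\hat c$ be the $(1-\alpha)$-quantile, given the data, of the supremum of $\mathbb G^*$ over $\{h:\hat Q(h)\le\bar b^2+\eta_n\}$. If this set is empty, put $\hat c=0$. Define

$$\hat C_b^+=\{h:\hat Q(h)\le b^2+\hat c/\sqrt n\}.$$

**Theorem 2.2.** *Suppose Assumptions 1.1 and 1.2 hold and $\sigma(h)>0$ for some $h\in\Theta_{\bar b}$. Then*

$$\liminf_nP\big(\Theta_b\subseteq\hat C^+_b\text{ for all }b\in[0,\bar b]\big)\ge1-\alpha .$$

*If Assumption 1.3 also holds, the probability converges to $1-\alpha$.*

The envelopes of $\hat C_b^+$ thus enclose $\underline\theta_b(x)$ and $\bar\theta_b(x)$ simultaneously in $x$ and $b\le\bar b$.

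## 3. ROOT-N ESTIMATION OF THE BOUNDS

### 3.1. *Convergence Rates*

Let $\hat\theta=\sup_{\hat\Theta_b}\ell$ and $U=\sup_{\hat C_b}\ell$. Let $S$ be the set of maximizers of $\ell$ on $\Theta_b$. Where $\bar\theta$ is differentiable, put $\lambda=\bar\theta'(b)/(2b)$.

**Theorem 3.1.** *Suppose Assumptions 1.1–1.3 hold.*

*a. Let $\ell$ be continuous. For Lebesgue-almost every $b>b_*$, $\lambda$ exists and*

$$\sqrt n\big(\hat\theta-\bar\theta(b)\big)=\lambda\sup_{h\in S}\{-\mathbb G_n\psi_h\}+o_p(1),$$

$$\sqrt n\big(U-\bar\theta(b)\big)=\lambda\sup_{h\in S}\{z_\alpha\sigma(h)-\mathbb G_n\psi_h\}+o_p(1).$$

*The process $\mathbb G_n\psi_h$ converges weakly to a continuous Gaussian process on $\mathcal H$. In the NPIV model with linear $\ell$, only countably many $b$ are excluded.*

*b. Let $\tilde\theta_b$ be the upper envelope of $\hat\Theta_b$, $\hat C_b$ or $\hat C_b^+$. For any finite measure $\mu$ and almost every $b>b_*$,*

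$$\int|\tilde\theta_b-\bar\theta_b|\,d\mu=O_p(n^{-1/2}).$$

*c. In the NPIV model there is a positive $\delta_n=O_p(n^{-1/2})$ such that, for all $x$ and all $b$ with $b^2-b_*^2\ge\delta_n$,*

$$|\tilde\theta_b(x)-\bar\theta_b(x)|\le\frac{\delta_n}{b^2-b_*^2}\big(\bar\theta_b(x)-\underline\theta_b(x)\big).$$

*The order of $\delta_n$ is uniform over laws that satisfy the assumptions with common constants.*

The proof identifies a set of *regular* levels $b$, of full measure, at which part a holds (Lemma A.4). This set depends on $P$ and $\ell$. Exceptions are unavoidable without convexity, because $\bar\theta$ can jump when $b^2$ reaches a local minimum value of $Q$.

Deaner's point estimator is the midpoint of the two envelopes. Its analogue here inherits these rates and expansions.

### 3.2. *Efficiency*

Projecting a confidence set usually wastes information. With $K$ regular parameters, the projection of a Wald ellipsoid uses a critical value of order $\sqrt K$. Here the parameter is infinite-dimensional, but $\Theta_b$ is cut out by a single inequality.

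Say there is *no tie* if $\psi_h-Q(h)$ is the same element of $L_2(P)$ for all $h\in S$. This holds if the maximizer is unique. Write that element as $\sigma\dot\psi$, where $\dot\psi$ has unit variance. For small $u$, define $dP_u=(1-u\dot\psi)\,dP$.

**Theorem 3.2.** *Suppose Assumptions 1.1–1.3 hold, $\ell$ is continuous, $b$ is regular, there is no tie, and $\lambda\sigma>0$.*

*a. $\sqrt n(\hat\theta-\bar\theta(b))\Rightarrow N(0,\lambda^2\sigma^2)$, and this variance is the nonparametric efficiency bound.*

*b. Let $\tilde U_n$ be any sequence of upper limits such that, for some small $u_0>0$,*

$$\liminf_n\ \inf_{0\le u\le u_0}\ \inf_{h\in\Theta_b(P_u)}P_u\big(\ell(h)\le\tilde U_n\big)\ge1-\alpha .$$

*Then for every $t\ge0$,*

$$\limsup_nP\big(\sqrt n(\tilde U_n-\bar\theta(b))\le t\big)\le\Phi\Big(\frac t{\lambda\sigma}-z_\alpha\Big)=\lim_nP\big(\sqrt n(U-\bar\theta(b))\le t\big).$$

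The competitor need only cover one target, on one side, in a known one-parameter family. The set $\hat C_b$ covers all targets, on both sides, under all distributions. Yet the competitor cannot be tighter to first order.

Ties are absent under completeness in NPIV, and are exceptional in general.

**Proposition 3.1.** *Suppose Assumption 1.1 holds and $\ell$ is continuous.*

*a. Consider the NPIV model with linear $\ell$. Suppose that for $h,h'\in\mathcal H$, $E[h(X)-h'(X)|Z]=0$ implies $h(X)=h'(X)$ almost surely. Then there is no tie at any $b>b_*$ with $\lambda>0$.*

*b. In any model, let $f_1,f_2,\dots$ be mean-zero functions with $\sum_j|f_j|_\infty\le1/2$ whose span is dense among the mean-zero elements of $L_2(P)$. Let $dP^\zeta=(1+\sum_j\zeta_jf_j)\,dP$, with the $\zeta_j$ independent and uniform on $[-1,1]$. For almost every $\zeta$ and almost every $b>b_*(P^\zeta)$, either $\lambda=0$ or there is no tie under $P^\zeta$.*

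### 3.3. *The Role of Smoothness*

A rough violation can use up part of the allowance $b^2$ without being detected. This limits the rate however strong the instruments are.

In the NPIV model, let $\mathcal P(s,\epsilon)$ contain the laws that share the distribution of $(X,Z)$ with $P$, and whose reduced form $E[Y|Z]$ differs from that of $P$ by at most $\epsilon$ in the Hölder norm of order $s$. This norm includes the supremum norm.

**Theorem 3.3.** *Consider the NPIV model under Assumptions 1.1 and 1.2, with $\operatorname{Var}(Y|X,Z)$ bounded away from zero. Let $\ell$ be continuous, $b>b_*$ and $\lambda>0$. For $0<s<d/4$ and $0<\epsilon<b-b_*$, there is $c>0$ such that every estimator $\tilde\theta_n$ satisfies*

$$\liminf_n\sup_{P'\in\mathcal P(s,\epsilon)}P'\Big(|\tilde\theta_n-\bar\theta(b;P')|\ge c\,n^{-4s/(4s+d)}\Big)\ge\frac14 .$$

The exponent is below $1/2$, so the threshold in Theorem 3.1.c cannot be lowered.

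### 3.4. *Discussion*

Ill-posedness still affects the width of the identified set and the slope $\bar\theta'(b)$. For $h\in\Theta_b$,

$$\sigma(h)^2\le E\big[m_h^2\,(4E[\rho^2|Z]-3m_h^2)\big]\le4b^2 .$$

Hence $\lambda\sigma\le\bar\theta'(b)$: the asymptotic standard deviation of a bound is at most its sensitivity to misspecification. The sensitivity may diverge as $b\to0$, in line with Deaner's Theorem 2.3. But its integral over $b$ is at most the range of $\ell$ on $\mathcal H$, whatever the first stage.

## 4. THE SUPREMUM NORM

Deaner's identified set is $\Theta^\infty_b=\{h:|m_h(Z)|\le b\text{ a.s.}\}$. It lies inside $\Theta_b$, so the bands above remain valid for it, but they need not be sharp.

A sharp band follows from the multiscale idea of Armstrong & Chan (2016) and Chetverikov (2018). For a dyadic cube $B$ containing $n_B\ge1$ observations, let $\bar\rho_B(h)$ be their mean residual. Let $\hat C^\infty_b$ contain the $h\in\mathcal H$ with

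$$|\bar\rho_B(h)|\le b+2\sqrt{\log n/n_B}$$

for all such cubes of side at least $1/n$. In NPIV these constraints are linear in $h$. Put $a_n=(\log n/n)^{s/(2s+d)}$, and let $b_*^\infty$ be the smallest $b$ for which $\Theta_b^\infty$ is nonempty.

**Theorem 4.1.** *a. Uniformly over laws that satisfy Assumption 1.1 with common constants,*

$$P\big(\Theta^\infty_b\subseteq\hat C^\infty_b\text{ for all }b\big)\to1.$$

*b. Suppose also that Assumption 1.2 holds and the $m_h$ lie in a Hölder ball of order $s\in(0,1]$. For continuous $\ell$ and almost every $b>b_*^\infty$,*

$$\sup_{\hat C^\infty_b}\ell-\sup_{\Theta^\infty_b}\ell=O_p(a_n).$$

*In the NPIV model this holds for the envelopes, uniformly in $x$, at every $b>b_*^\infty$.*

*c. Consider the NPIV model in which $\mathcal H$ is the set of $\frac14$-Lipschitz maps from $[0,1]$ to $[0,1]$, and let $b=1/8$. Fix $x\in[0,1]$, $s>0$, $\epsilon\in(0,b)$ and any law of $(X,Z)$ satisfying Assumption 1.2. There are $c>0$ and a law $P$ with this marginal such that every estimator of the upper envelope $\bar\theta^\infty_b(x)$ satisfies*

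$$\liminf_n\sup_{P'\in\mathcal P(s,\epsilon)}P'\big(|\tilde\theta_n-\bar\theta^\infty_b(x;P')|\ge ca_n\big)\ge\frac12 .$$

Deaner obtains the rate $a_n$ under his conditions. Part c shows that it cannot be improved in general. The parametric rate in Section 3 therefore depends on the choice of norm.

## CONCLUSIONS

Under Assumptions 1.1–1.3, a mean-square allowance for misspecification turns ill-posed estimation of a function into root-$n$ estimation of bounds, for almost every size of the allowance. A single confidence set is valid under all distributions and, barring ties and degenerate limits, efficient for each target.

The results require bounded residuals. The efficiency theorem holds $b$ fixed, and we do not claim optimality as $b\to0$. The bound on the coverage error in Theorem 2.1 vanishes slowly. Finally, $\hat Q$ need not be convex, and we have not studied how to compute the projections.

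## APPENDIX: PROOFS

Constants $c,C$ may change from line to line. We write $E_Z$ for expectation given $Z_1,\dots,Z_n$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Let $D$ be the dimension of the polynomials of degree at most $p$, and put $\Sigma=I-G$.

### A.1. *The Criterion*

**Lemma A.1.** *$G$ is well defined and symmetric, with zero diagonal. Moreover $0\preceq\Sigma\preceq2I$ and $\|G\|_F^2\le4Dk$. On a usable cube, $\Sigma\preceq2M$.*

*Proof.* Unusable cubes are immediate. On a usable cube put $\pi_i=\Pi_{ii}$ and write $(M_{ij}^2)=I-F$. Since $\sum_j\Pi_{ij}^2=\pi_i$, row $i$ of $F$ has absolute sum at most $3\pi_i\le3/8$. So $\nu$ exists and is unique, $\max_i|\nu_i|\le8/5$, and

$$|\nu_i-1|=|(F\nu)_i|\le\tfrac{24}5\pi_i\le\tfrac35 .$$

This gives $0\preceq M\operatorname{diag}(\nu)M\preceq2M$. That matrix has unit diagonal by the choice of $\nu$.

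The block of $G$ equals $\Pi-M\operatorname{diag}(\nu-1)M$. Since $\Pi M=0$ and $\sum_i\pi_i\le D$, its squared Frobenius norm is at most $D+(24/5)^2D/8\le4D$. ∎

Fix $h$. Let $m$ be the vector $(m_h(Z_i))$ and $\varepsilon=\rho_h-m$. Expanding the quadratic form gives

$$\hat Q(h)=\mathbb P_n\psi_h-\beta(h)+R(h)/n,\tag{A.1}$$

where

$$\beta(h)=m'\Sigma m/n\ge0,\qquad R(h)=\varepsilon'G\varepsilon-2(\Sigma m)'\varepsilon .$$

Given the instruments, the $\varepsilon_i$ are independent and centered, with variance at most one. As $G$ has zero diagonal, $E_ZR=0$. Also $\|\Sigma m\|^2\le2n\beta$ and $G\rho_h-m=G\varepsilon-\Sigma m$. Finally, $|\hat\psi_{h,i}-\psi_h(W_i)|\le4|(G\rho_h)_i-m_i|$. Therefore

$$E_ZR(h)^2+E_Z\sum_i\big(\hat\psi_{h,i}-\psi_h(W_i)\big)^2\le C\big(n\beta(h)+k\big).\tag{A.2}$$

**Proof of Theorem 2.1.** Evaluate everything at $h_0$. Let $\tilde\sigma$ be the sample standard deviation of the $\psi(W_i)$, and put

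$$N_1=R/\sqrt n+z_\alpha(\tilde\sigma-\hat\sigma),\qquad N_2=z_\alpha(\sigma-\tilde\sigma).$$

By (A.2), $E_ZN_1^2\le C(\beta+k/n)$. Since $\psi$ is bounded, $EN_2^2\le CE|\tilde\sigma^2-\sigma^2|\le Cn^{-1/2}$.

If $h_0\notin\hat C_b$, then $\sqrt n(\hat Q-Q)>z_\alpha\hat\sigma+\eta_n$. By (A.1), at least one of the following occurs:

$$N_1>\sqrt n\beta+\eta_n/3,\qquad N_2>\eta_n/3,\qquad\mathbb G_n\psi>z_\alpha\sigma+\eta_n/3 .$$

We have $k\le2^dn/\log^2n$. Given the instruments, the first event thus has probability at most

$$\frac{C(\beta+k/n)}{(\sqrt n\beta+\eta_n/3)^2}\le\frac C{\sqrt n\,\eta_n}+\frac{Ck}{n\eta_n^2}\le\frac C{\log n}.$$

This holds however large $\beta$ is: the bias absorbs the extra noise caused by a rough $m$.

The second event has probability at most $Cn^{-1/2}\log n$.

For the third, note that $|\psi-Q|\le4$. If $\sigma\ge n^{-1/6}$, the Berry–Esseen theorem bounds its probability by $\alpha+Cn^{-1/3}$. Otherwise Chebyshev's inequality bounds it by $9n^{-1/3}\log n$. ∎

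### A.2. *Uniform Expansions*

The next lemma may be applied with or without conditioning on the instruments.

**Lemma A.2.** *Suppose Assumption 1.1 holds, and consider $N$ observations. Let $T=\sum_BT_B$ be a sum of independent centered processes on $\mathcal H$. Suppose there are $L\ge1$ and $\epsilon\in(0,1]$ such that, whenever $|h-h'|_\infty\le\delta\le1$:*

*i. $|T_B(h)|\le L$ and $|T_B(h)-T_B(h')|\le L\delta^{2\gamma-1}$.*

*ii. $\operatorname{Var}T(h)\le CN\epsilon^2$ and $\operatorname{Var}(T(h)-T(h'))\le CN\delta^{2\gamma}$.*

*iii. $|T(h)-T(h')|\le L\sum_{i\le N}(\Delta_{h,\delta}(W_i)+\delta)$.*

*Then $E\sup_{\mathcal H}|T|\le C\sqrt N(\epsilon^\kappa+LN^{-\kappa})$ for some $\kappa=\kappa(\gamma,V)>0$.*

*Proof.* Put $a=2\gamma-V$. Increasing $V$ if needed, assume $0<a<1$. We use the following consequence of Bernstein's inequality. For $J$ sums of independent centered terms, with variances at most $v$ and summands bounded by $l$, the expected maximum absolute value is at most $C(\sqrt{v\log2J}+l\log2J)$.

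Take nets at radii $\delta_j=2^{-j}$, $j\ge0$, stopping at $\delta_*\asymp N^{-1/(2-a)}$. Link each net point to a nearest point of the preceding net. By i and ii, the expected maximum of $|T|$ on the finest net is at most

$$C\sum_j\Big[\sqrt N\min(\epsilon,\delta_j^\gamma)\,\delta_j^{-V/2}+L\delta_j^{a-1}\Big]\le C\sqrt N\epsilon^{a/(2\gamma)}+CL\delta_*^{a-1}.$$

The variables $\Delta_{h,\delta_*}(W_i)$ are nonnegative, have means at most $C\delta_*$, and are bounded by $C\delta_*^{2\gamma-1}$. By iii and the same inequality, moving from the finest net to $\mathcal H$ costs at most $CL(N\delta_*+\delta_*^{a-1})$ in expectation. Both terms in parentheses are of order $N^{(1-a)/(2-a)}$, and this exponent is below $1/2$. ∎

**Lemma A.3.** *Suppose Assumptions 1.1 and 1.2 hold.*

*a. The suprema over $\mathcal H$ of $\beta$, $|R|/\sqrt n$ and $|\hat\sigma-\sigma|$ are $o_p(1)$.*

*b. $\mathbb G_n\psi_h$ converges weakly to a continuous Gaussian process $\mathbb G$. Conditionally on the data, $\mathbb G^*$ has the same limit, in probability.*

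*c. Under Assumption 1.3, $\sup\beta=o_p(n^{-1/2})$. Also $\sqrt n\sup|\hat Q-Q|$ and $\hat c$ are $O_p(1)$, uniformly over laws with common constants.*

*Proof.* Assumption 1.1 gives, for $|h-h'|_\infty\le\delta\le 1$,

$$|m_h-m_{h'}|\le C\delta,\qquad E[\Delta_{h,\delta}^2|Z]\le C\delta^{2\gamma},\qquad|\psi_h-\psi_{h'}|\le C(\Delta_{h,\delta}+\delta).\tag{A.3}$$

In particular $h\mapsto\psi_h$ is continuous in $L_2(P)$, so $Q$ and $\sigma$ are continuous.

*Step 1: the cubes.* By Chernoff's bound, each cube holds between $c\log^2n$ and $C\log^2n$ observations, except with probability $Ce^{-c\log^2n}$. Rescale a cube to unit size. The conditional density of $Z$ on it is bounded below, so the population Gram matrix of the monomials has eigenvalues bounded below. By Hoeffding's inequality so does the sample Gram matrix, except with probability of the same form. Then $\Pi_{ii}\le C/\log^2n$.

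A union bound shows that, with probability tending to one, all cubes are usable and have these sizes. We work on this event, which depends only on the instruments.

*Step 2: the bias.* By Lemma A.1, $\beta(h)\le2\,\mathbb P_n(m_h-f)^2$ for every $f$ that is a polynomial of degree at most $p$ on each cube. For fixed $h$, approximate $m_h$ in $L_2(P)$ by a continuous function, and that function by constants on cubes. This gives $\beta(h)=o_p(1)$. A finite net and (A.3) make the convergence uniform.

Under Assumption 1.3, Taylor's theorem gives $\sup\beta\le Ck^{-2\min(s,p+1)/d}$. This is $o(n^{-1/2})$ because $\min(s,p+1)>d/4$.

*Step 3: the remainders.* Given the instruments, both $R(h)$ and

$$T^*(h)=\sum_i\xi_i\big(\hat\psi_{h,i}-\psi_h(W_i)\big)$$

are sums over cubes of independent centered terms. The matrices $G$ and $\Sigma$ have bounded operator norm. So the term of a cube $B$ with $n_B$ observations is at most $Cn_B$, and its increment is at most

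$$C\sqrt{n_B}\Big(\sum_{i\in B}(\Delta_{h,\delta}(W_i)+\delta)^2\Big)^{1/2}.$$

Conditions i and iii of Lemma A.2 therefore hold with $L=C\log^2n$.

By (A.2), the first part of ii holds with $\epsilon^2=\min(1,\sup\beta+k/n)$. For the second part, the increment of $\varepsilon'G\varepsilon$ is $(\varepsilon_h-\varepsilon_{h'})'G(\varepsilon_h+\varepsilon_{h'})$. As $G$ has zero diagonal, its variance is at most $C\|G\|_F^2\delta^{2\gamma}$. The increments of $(\Sigma m)'\varepsilon$ and $T^*$ have variance at most $Cn\delta^{2\gamma}$, by (A.3) and the operator norm bounds.

Lemma A.2 now shows that $\sup|R|$ and $\sup|T^*|$ are $o_p(\sqrt n)$, with conditional expectations at most $C\sqrt n$.

*Step 4: the standard deviation.* By (A.2) and Step 2, $\hat\sigma(h)\to\sigma(h)$ in probability for each $h$. For $|h-h'|_\infty\le\delta$ we have $|\hat\sigma(h)-\hat\sigma(h')|\le C(\mathbb P_n\Delta_{h,\delta}^2)^{1/2}$. A finite net and the law of large numbers give uniformity.

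*Step 5: the leading terms.* By (A.3), the class $\{\psi_h\}$ has $L_2$ bracketing entropy at most $C\epsilon^{-V/\gamma}$ at radius $\epsilon$. Since $V/\gamma<2$, it is Donsker (VW, Theorem 2.5.6). Its limit is continuous on $\mathcal H$ because $h\mapsto\psi_h$ is continuous in $L_2(P)$.

For a Donsker class, $n^{-1/2}\sum_i\xi_i(\psi_h(W_i)-Q(h))$ has the same limit conditionally (VW, Theorem 2.9.6). By Step 3 and (A.1), this process differs from $\mathbb G^*$ by $o_p(1)$ uniformly. This proves b.

Finally, apply Lemma A.2 with one observation per term and $L=C$. It bounds the expected suprema of $|\mathbb G_n\psi_h|$ and $|n^{-1/2}\sum_i\xi_i\psi_h(W_i)|$ by constants. Since $|\hat Q|\le1$, Steps 1–3 and Markov's inequality give the uniform claims in c. ∎

**Proof of Theorem 2.2.** Taking $b^2=Q(h)$ shows that the event in the theorem is

$$\sup_{\Theta_{\bar b}}\sqrt n(\hat Q-Q)\le\hat c .$$

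By (A.1) and Lemma A.3, the left side is at most $\sup_{\Theta_{\bar b}}\mathbb G_n\psi_h+o_p(1)$. Equality holds under Assumption 1.3.

We have $\sup(\hat Q-Q)\le O_p(n^{-1/2})$ and $\sup|\hat Q-Q|=o_p(1)$. With probability tending to one, the index set defining $\hat c$ therefore contains $\Theta_{\bar b}$ and, by compactness, lies in any given neighborhood of it. So the bootstrap supremum converges conditionally to $\sup_{\Theta_{\bar b}}\mathbb G$.

The distribution function of this limit is log-concave (Borell (1974)). It is positive on $(0,\infty)$, since zero lies in the support of a centered Gaussian law. It is at most $1/2$ at zero, since some $\sigma(h)>0$. Its $(1-\alpha)$-quantile is thus positive, and the function is continuous and strictly increasing there. Hence $\hat c$ converges in probability to that quantile, and both claims follow. ∎

### A.3. *Differentiability of the Bounds*

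Let $\mathcal H$ be compact and $Q,\ell$ continuous. For closed $K\subseteq\mathcal H$, put

$$v_K(q)=\sup\{\ell(h):h\in K,\ Q(h)\le q\},\qquad v=v_{\mathcal H}.$$

Give an empty supremum the value $\min\ell-1$. Let $\mathcal K$ consist of $\mathcal H$ and its closed balls with rational radii and centers in a fixed countable dense set.

Call $b>b_*$ *regular* if $v_K$ is differentiable at $q=b^2$ for every $K\in\mathcal K$. In that case $\lambda=v'(q)$.

**Lemma A.4.** *Almost every $b>b_*$ is regular. If $\mathcal H$ and $Q$ are convex and $\ell$ is linear, all but countably many are. At a regular $b$, if $t_n\downarrow0$ and bounded functions $g_n$ converge uniformly to a continuous $g$, then*

$$\sup\{\ell(h):Q(h)\le q+t_ng_n(h)\}=v(q)+t_n\lambda\max_Sg+o(t_n).$$

*Proof.* Each $v_K$ is monotone, hence differentiable almost everywhere, and $\mathcal K$ is countable. In the convex case each $v_K$ is constant below $\min_KQ$ and concave above it, so it has countably many points of non-differentiability.

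Denote the left side of the expansion by $v_n$, and fix $\epsilon>0$. Let $h^*$ maximize $g$ on $S$. Choose $K\in\mathcal K$ containing $h^*$ on which $g\ge g(h^*)-\epsilon$.

We have $v_K\le v$, with equality at $q$. Both functions are differentiable at $q$, so $v_K'(q)=\lambda$. For large $n$,

$$v_n\ge v_K\big(q+t_n(g(h^*)-2\epsilon)\big)=v(q)+t_n\lambda\big(g(h^*)-2\epsilon\big)+o(t_n).$$

In particular the perturbed problem is eventually feasible. Choose feasible $h_n$ with $\ell(h_n)\ge v_n-t_n^2$. Every cluster point of $h_n$ satisfies $Q\le q$ and $\ell\ge v(q)$, so it lies in $S$. Hence $g_n(h_n)\le g(h^*)+\epsilon$ eventually, and

$$v_n\le v\big(q+t_n(g(h^*)+\epsilon)\big)+t_n^2=v(q)+t_n\lambda\big(g(h^*)+\epsilon\big)+o(t_n).$$

Let $\epsilon\downarrow0$. ∎

**Proof of Theorem 3.1.** a. Each of $\hat\Theta_b$ and $\hat C_b$ has the form $\{Q\le q+g_n/\sqrt n\}$. For $\hat\Theta_b$ take $g_n=-\sqrt n(\hat Q-Q)$. For $\hat C_b$ add $z_\alpha\hat\sigma+\eta_n$.

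By (A.1) and Lemma A.3, these functions equal $-\mathbb G_n\psi_h$ and $z_\alpha\sigma(h)-\mathbb G_n\psi_h$ up to a uniform $o_p(1)$. They converge weakly to continuous limits. Apply Lemma A.4 with $t_n=n^{-1/2}$, and apply the extended continuous mapping theorem (VW, Theorem 1.11.1) to its remainder divided by $t_n$.

b. Put

$$\delta_n=\sup|\hat Q-Q|+(2z_\alpha+\eta_n+|\hat c|)/\sqrt n .$$

By Lemma A.3, $\delta_n=O_p(n^{-1/2})$ uniformly. Since $\hat\sigma\le2$, all three sets lie between $\{Q\le q-\delta_n\}$ and $\{Q\le q+\delta_n\}$.

Let $v_x$ be the value function of the target $h(x)$. The integral in b is at most $\int[v_x(q+\delta_n)-v_x(q-\delta_n)]\,d\mu$. This is $O_p(\delta_n)$ wherever the monotone function $q\mapsto\int v_x(q)\,d\mu$ is differentiable.

c. In NPIV, $v_x$ is concave on $[b_*^2,\infty)$. For $\delta_n\le q-b_*^2$ this gives

$$|v_x(q\pm\delta_n)-v_x(q)|\le\delta_n\frac{v_x(q)-v_x(b_*^2)}{q-b_*^2}.$$

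It remains to note that $v_x(b_*^2)\ge\underline\theta_b(x)$. ∎

### A.4. *Efficiency and Ties*

Let $f$ be bounded with mean zero. Under the law $(1+tf)\,dP$, the criterion is

$$E\left[\frac{\big(m_h+tE[\rho(W,h)f|Z]\big)^2}{1+tE[f|Z]}\right]=Q(h)+tE[\psi_hf]+O(t^2),\tag{A.4}$$

uniformly in $h$.

**Proof of Theorem 3.2.** a. By (A.4), Lemma A.4 and the absence of a tie, the bound has derivative $-\lambda\sigma E[\dot\psi f]$ along this path. Bounded scores are dense among mean-zero elements of $L_2(P)$, so the canonical gradient is $-\lambda\sigma\dot\psi$. By Theorem 3.1 it is also the influence function of $\hat\theta$.

b. Theorem 3.1 gives $\sqrt n(U-\bar\theta(b))\Rightarrow N(z_\alpha\lambda\sigma,\lambda^2\sigma^2)$, which is the stated equality.

For the inequality, fix $u>t/(\lambda\sigma)$. By part a, the bound under $P_{u/\sqrt n}$ is $\bar\theta(b)+(u\lambda\sigma+o(1))/\sqrt n$. For large $n$, the identified set under that law thus contains some $h$ with $\ell(h)>\bar\theta(b)+t/\sqrt n$. So the event $\{\sqrt n(\tilde U_n-\bar\theta(b))\le t\}$ has probability at most $\alpha+o(1)$ under $P_{u/\sqrt n}$.

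The sample log-likelihood ratio of $P_{u/\sqrt n}$ to $P$ is $-u\mathbb G_n\dot\psi-u^2/2+o_p(1)$. By the Neyman–Pearson lemma, the event has probability at most $\Phi(u-z_\alpha)+o(1)$ under $P$. Let $u\downarrow t/(\lambda\sigma)$. ∎

**Proof of Proposition 3.1.** If $\lambda>0$, then $v(q')<v(q)$ for all $q'<q$. Hence

$$\ell(h)\ge v(q)\quad\text{implies}\quad Q(h)\ge q.\tag{A.5}$$

a. Let $h,h'\in S$ with $m_h\ne m_{h'}$ in $L_2(P)$. Their midpoint has $\ell=v(q)$ and, by strict convexity of the squared norm, $Q<q$. This contradicts (A.5). So $m_h=m_{h'}$, and completeness gives $\psi_h=\psi_{h'}$.

b. For $t\le\max\ell$, define

$$r(t,\zeta)=\min\{Q^\zeta(h):\ell(h)\ge t\},$$

where superscripts refer to $P^\zeta$. This function is lower semicontinuous, hence measurable. By (A.4) applied at $P^\zeta$, the derivative of $Q^\zeta(h)$ in $\zeta_j$ is $E_P[\psi^\zeta_hf_j]$. So $r$ is Lipschitz in each $\zeta_j$.

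By Fubini's theorem, for almost every $\zeta$ all partial derivatives of $r$ in $\zeta$ exist at each $t$ outside a null set $\mathcal N$. Let $h$ be a minimizer at such a point. The function $Q^{\zeta}(h)-r(t,\zeta)$ is nonnegative in $\zeta$ and vanishes at that point. So $E_P[\psi_h^\zeta f_j]=\partial r/\partial\zeta_j$ for every $j$. Since the span of the $f_j$ is dense, all minimizers have the same $\psi^\zeta_h$ up to a constant.

If $\lambda>0$, then by (A.5) each element of $S$ is a minimizer for $t=v(q)$. A tie thus requires $v(q)\in\mathcal N$. A function that is differentiable on a set, and maps it into a null set, has zero derivative almost everywhere on it (Serrin & Varberg (1969)). So the levels with both a tie and $\lambda>0$ form a null set. ∎

### A.5. *Lower Bounds and the Supremum Norm*

Both lower bounds use the following construction. Split $[0,1]^d$ into $J$ equal cubes. On cube $j$ place a translated and rescaled copy $w_j$ of a fixed smooth nonnegative bump, with height $\epsilon_0J^{-s/d}$. For small $\epsilon_0$, every sum of the $w_j$ with coefficients in $\{-1,0,1\}$ has Hölder norm at most $\epsilon$.

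Put $e=(Y-E[Y|X,Z])/\operatorname{Var}(Y|X,Z)$. For small $w$, the law $(1+w(Z)e)\,dP$ preserves the distribution of $(X,Z)$ and adds $w$ to the reduced form. Also

$$\gamma_j:=E[w_j^2e^2]\le C\epsilon_0^2J^{-1-2s/d}.$$

**Proof of Theorem 3.3.** Take $J\asymp n^{2d/(4s+d)}$. For uniform random signs $\omega_j$, let $P_\omega$ correspond to $w=\sum_j\omega_jw_j$. The chi-square divergence of the mixture of the $P_\omega^n$ from $P^n$ satisfies

$$1+\chi^2=E_{\omega,\omega'}\Big(1+\sum_j\omega_j\omega_j'\gamma_j\Big)^n\le\exp\Big(\frac{n^2}2\sum_j\gamma_j^2\Big)\le e^{C\epsilon_0^4}.$$

Choose $\epsilon_0$ so that the total variation distance is at most $1/2$.

Under $P_\omega$ the criterion is

$$Q(h)+r_n+2\sum_j\omega_jE[m_hw_j],\qquad r_n=\sum_jE[w_j^2]\asymp n^{-4s/(4s+d)}.$$

Each coefficient $E[m_hw_j]$ is bounded by $CJ^{-1-s/d}$, and is Lipschitz in $h$ with a constant of that order. Since $V<2$, Dudley's entropy bound shows that the expected supremum of the absolute value of the last term is at most $CJ^{-1/2-s/d}=o(r_n)$.

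For all but a vanishing fraction of $\omega$, the criterion therefore exceeds $Q+r_n/2$ everywhere. For these $\omega$ and large $n$,

$$\bar\theta(b;P_\omega)\le v(q-r_n/2)\le\bar\theta(b;P)-\lambda r_n/4 .$$

Test $P$ against the mixture by comparing $\tilde\theta_n$ with $\bar\theta(b;P)-\lambda r_n/8$. The two error probabilities sum to at least $1/2$. So under $P$ or some $P_\omega$, the estimation error is at least $\lambda r_n/8$ with probability at least $1/4-o(1)$. ∎

**Proof of Theorem 4.1.** a. Condition on the instruments, and put $F_B=\sup_h|\sum_{i\in B}\varepsilon_{h,i}|$. Lemma A.2, with one observation per term and $L=C$, gives $E_ZF_B\le C\sqrt{n_B}$. Changing one observation moves $F_B$ by at most two. By McDiarmid's inequality,

$$F_B\le C\sqrt{n_B}+\sqrt{3n_B\log n}$$

except with probability $n^{-3/2}$.

There are at most $n(1+\log_2n)$ nonempty cubes. So with probability tending to one uniformly, $F_B\le2\sqrt{n_B\log n}$ for all of them. By (A.3) and separability, almost surely $|m_h(Z_i)|\le\operatorname{ess\,sup}|m_h|$ for all $h$ and $i$. Together these facts give the inclusion.

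b. On the same event, each $h\in\hat C^\infty_b$ satisfies

$$\Big|\frac1{n_B}\sum_{i\in B}m_h(Z_i)\Big|\le b+4\sqrt{\log n/n_B}.$$

Use the cubes of a dyadic side $l\asymp(\log n/n)^{1/(2s+d)}$. With probability tending to one, each has $n_B\ge cnl^d$. On each, $m_h$ varies by at most $Cl^s$. Hence

$$\Theta^\infty_b\subseteq\hat C^\infty_b\subseteq\Theta^\infty_{b+Ca_n}.$$

The sharp bound is monotone in $b$, so it is differentiable almost everywhere, which gives the rate. In NPIV the upper envelopes are concave in $b$ and bounded. They are thus Lipschitz near each $b>b_*^\infty$, uniformly in $x$.

c. Let $h^*(x')=3/4-|x'-x|/4$ and $g(Z)=E[h^*(X)|Z]-b$. Then $g\in[3/8,5/8]$. Under $P$, let $Y$ be Bernoulli with mean $g(Z)$ given $(X,Z)$.

Consider the reduced form $g-w$, where $w$ is zero or a single bump, and let $a=\max w\le b$. Every $h\in\Theta^\infty_b$ satisfies

$$E[h(X)-h^*(X)|Z]\le-w(Z).$$

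The Lipschitz bound gives $h-h^*\ge h(x)-h^*(x)$ everywhere. So $h(x)\le h^*(x)-a$. The function $h^*-a$ is feasible, so the upper envelope at $x$ is exactly $h^*(x)-a$.

Take $J\asymp(n/\log n)^{d/(2s+d)}$, so that the bumps have height $a\asymp\epsilon_0a_n$. Let $P_j$ have reduced form $g-w_j$. As the bumps have disjoint supports, the uniform mixture of the $P_j^n$ has chi-square divergence from $P^n$ at most

$$J^{-1}\exp\big(n\max_j\gamma_j\big)\le J^{-1}n^{C\epsilon_0^2}.$$

For small $\epsilon_0$ this tends to zero. The envelope under each $P_j$ differs by $a$ from that under $P$. The testing argument used for Theorem 3.3 now gives an error of at least $a/2$ with probability at least $1/2-o(1)$, under $P$ or some $P_j$. ∎
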